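# Limits of Coarse Correction in Multilevel Bregman Proximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many fine-level Bregman steps coarse corrections can save in unconstrained, relatively smooth convex optimization, when the objective and the reference function are black boxes. Besides $k$ fine steps, a method may inspect both functions, with all derivatives, on $N$ adaptively chosen affine subspaces of codimension $d$. The budget $N$ is arbitrary but fixed in advance. We prove that for $d\ge k+3$ no deterministic method improves on the worst-case guarantee of single-level Bregman proximal gradient descent, even by a constant factor. This holds for convex objectives, for relatively strongly convex objectives, and, with smoothness constant one, under the Bregman Polyak–Łojasiewicz condition. Randomized methods obey the same bounds when $d$ is larger by a logarithmic factor. Hence the linear rate that Elshiaty and Petra proved for their multilevel method is optimal in this model, even with adaptive transfer operators and exact coarse solves. Conversely, given a bound on the initial Bregman distance to a minimizer, $O(d^3\log^2(2d/\varepsilon))$ fine steps and $(2d/\varepsilon)^{O(d)}$ coarse solves give relative accuracy $\varepsilon$ in every dimension.

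## 1. Introduction

We study the convex problem
$$f^{\min}=\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is $L$-smooth relative to a convex reference function $\varphi$, meaning that $L\varphi-f$ is convex [4, 10]. The basic method for (1.1) is *Bregman proximal gradient descent* (BPGD), whose update with step size $\tau$ is
$$x_\tau^+=\operatorname*{argmin}_u\ \tau\langle\nabla f(x),u-x\rangle+D_\varphi(u,x)=\nabla\varphi^*\big(\nabla\varphi(x)-\tau\nabla f(x)\big).\tag{1.2}$$

Momentum does not improve the $O(1/k)$ rate of BPGD in general [6]. Elshiaty and Petra [7] seek acceleration from a hierarchy of discretizations instead. Their method, ML-BPGD, precedes the step (1.2) by a correction in an affine space $x+\operatorname{rg}(P)$, where $P\in\mathbb R^{n\times n_H}$ is a prolongation. Under a Polyak–Łojasiewicz (PL) condition they prove [7, Theorem 3.6]
$$f(x^k)-f^{\min}\le(1-r)^k\big(f(x^0)-f^{\min}\big)-\sum_{j<k}(1-r)^{k-j}\rho^j.\tag{1.3}$$
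Here $1-r$ is the single-level contraction factor, and $\rho^j\ge0$ measures the gain from the $j$-th coarse correction. They conjecture that transfer operators adapted to the objective are beneficial [7, Section 3.2.3].

We ask whether any choice of coarse spaces turns the last term of (1.3) into a better guarantee. We allow $P$ to be chosen from everything observed so far, coarse problems to be solved exactly, and any fixed number of them to be solved between fine steps. When $f$ and $\varphi$ are black boxes, the answer is governed by the codimension $d=n-n_H$. During the first $d-3$ fine steps, no deterministic method has a better worst-case guarantee than BPGD. For the standard coarsening of an image, $d$ is about three quarters of the number of pixels.

### Related work

ML-BPGD extends Nash's MGOPT [11], and its analysis uses the PL condition of Bauschke et al. [3]. The single-level rates in the convex and relatively strongly convex cases come from [4, 10]. Faster rates are available under additional assumptions on $\varphi$, see [9].

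The closest lower bound is due to Dragomir, Taylor, d'Aspremont and Bolte [6]. They consider linear-span methods with $k$ evaluations of $(\nabla f,\nabla\varphi)$ and $k$ evaluations of $\nabla\varphi^*$. They show that the error can be as large as $(1-\varepsilon)LD_\varphi(x^{\min},x^0)/(2k+1)$. Aguirre and Ostrovskii [1] recently ruled out acceleration for the entropy. A coarse problem, however, exposes $f$ on a whole subspace, and a few coarse spaces together span $\mathbb R^n$. The usual device of hiding the minimizer in unexplored coordinates is therefore unavailable. We know of no earlier lower bound for relatively smooth problems that admits coarse solves or leaves derivative evaluations uncounted.

Our construction borrows several ideas. From [6] we take the black-box treatment of $\varphi$ and its form as the objective plus smoothed hinges. Resisting oracles with nested regions and decreasing slopes go back to Nemirovski and Yudin [13]. Concealing a hard function behind a convex "wall" appears in work of Bubeck et al. [5] on parallel optimization. Random hidden directions are the standard tool against randomized methods, see [14]. The new ingredients are a wall that conceals the minimizer from entire subspaces at no cost in Bregman distance, and an argument that an arbitrary fine step gets past only one section of it.

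### Contribution and organization

Section 2 recalls the single-level rates. Section 3 defines the computational model, constructs the hard instances, and proves that these rates remain optimal when the codimension is large (Theorem 3.8). Section 4 shows that they do not remain optimal when it is small (Theorem 4.3). The lower bounds concern worst-case pairs $(f,\varphi)$. They make no claim about a prescribed reference function such as the entropy or the log-barrier.

### Notation

We write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$, and $g^*$ for the convex conjugate. The norm $\|\cdot\|$ is Euclidean, and $s_+=\max\{s,0\}$. "Near $x$" means on a neighborhood of $x$. All methods start at $x^0=0$.

## 2. Bregman proximal gradient descent

We use the assumptions of [7], specialized to the feasible set $\mathbb R^n$.

**Assumption A** (Solvability). The functions $f,\varphi:\mathbb R^n\to\mathbb R$ are convex and differentiable, $\nabla\varphi$ is a bijection of $\mathbb R^n$, the function $L\varphi-f$ is convex, and $f$ has a minimizer $x^{\min}$.

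**Assumption B** (PL condition [3, 7]). There are $\eta>0$ and a positive function $\theta$ such that, for all $x$ and all $\tau>0$,
$$D_\varphi(x,x_\tau^+)\ge\theta(\tau)D_\varphi(x,x_1^+),\qquad D_\varphi(x,x_1^+)\ge\eta\,\big(f(x)-f^{\min}\big).$$

The rate in (1.3) is $r=\theta(\tau)\eta/\tau$. We consider Assumption B with $L=\tau=1$ and $\theta(1)=1$, so that $r=\eta$.

### 2.1. Single-level rates

For $0\le\mu<L$ put $S_k=\sum_{j=1}^k(1-\mu/L)^{-j}$. Thus $S_k=k$ when $\mu=0$.

**Lemma 2.1** (Rates of BPGD [3, 10]). *Let Assumption A hold, and let $x^k$ be the BPGD iterates for $\tau=1/L$.*

(a) *If $f-\mu\varphi$ is convex, then $f(x^k)-f^{\min}\le LD_\varphi(x^{\min},x^0)/S_k$.*

(b) *If $L=1$ and Assumption B holds, then $f(x^k)-f^{\min}\le(1-\eta)^k(f(x^0)-f^{\min})$.*

*Proof.* By (1.2), for all $u$,
$$\tau\langle\nabla f(x),u-x\rangle+D_\varphi(u,x)=D_\varphi(u,x_\tau^+)-D_\varphi(x,x_\tau^+).\tag{2.1}$$
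Taking $u=x_\tau^+$ and using relative smoothness gives $f(x_\tau^+)\le f(x)-LD_\varphi(x,x_\tau^+)$, which implies (b). Combining this inequality with (2.1) at $u=x^{\min}$ gives
$$f(x^j)-f^{\min}\le(L-\mu)D_\varphi(x^{\min},x^{j-1})-LD_\varphi(x^{\min},x^j).\tag{2.2}$$
For (a), multiply by $(1-\mu/L)^{-j}$, sum over $j$, and use that $f(x^j)$ is nonincreasing. ∎

## 3. Lower bounds for multilevel methods

### 3.1. The computational model

Fix $0\le n_H<n$ and put $d=n-n_H$. A method knows the dimensions and the constants of the problem class. It learns about $(f,\varphi)$ through two operations.

- **Coarse call.** It chooses $x\in\mathbb R^n$ and $P\in\mathbb R^{n\times n_H}$. It receives the values of $f$ and $\varphi$, and all their existing derivatives in all $n$ variables, at every point of $x+\operatorname{rg}(P)$.
- **Fine step.** It chooses $y\in\mathbb R^n$. It receives $\nabla\varphi^*(y)$, together with the values and derivatives of $f$ and $\varphi$ at that point.

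For $k,N\ge1$, a *$(k,N)$-method* makes at most $k$ fine steps and at most $N$ coarse calls, adaptively and in any order. It then outputs a point $\hat x\in\mathbb R^n$. All other computation is free. A randomized method depends, measurably, on an additional random seed.

**Remark 3.1.** The choice $P=0$ is an ordinary derivative evaluation. One coarse call reveals the Galerkin models $w\mapsto f(x+Pw)$ and $w\mapsto\varphi(x+Pw)$ completely. It therefore pays for an exact coarse solve, for all deeper levels, and for the line search. A cycle of ML-BPGD with these models costs one coarse call and one fine step. Other coarse models and transfer operators are covered whenever they can be computed from the answers received. Side information about the instance is excluded, since it could simply encode $x^{\min}$.

### 3.2. Construction of the instances

The instance has a nearly piecewise affine core depending on $k+1$ hidden linear forms $u_1,\dots,u_{k+1}$. To do better than BPGD, a method must make $u_{k+1}$ positive. The core is visible only close to a thin simplex, and a steep wall covers it elsewhere. A coarse call will reveal only a finer approximation to the next vertex of the simplex. A fine step will reveal that vertex, but not the one after it.

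Fix an integer $m\ge1$ and reals $\Lambda\ge4$, $q\in(0,1)$ and $b\in(0,\frac12]$. Put $\delta=b^2/10$, and assume
$$d\ge m(k+1)+2.\tag{3.1}$$
Constants in $O(b)$ depend only on $k$ and $q$.

#### 3.2.1. Hidden coordinates

Split the indices $1,\dots,I$, where $I=(k+1)(m+N+1)$, into $k+1$ consecutive blocks. Each block consists of $m$ *opening* indices followed by $N+1$ *refining* indices. Let $p_t$ be the last opening index of block $t$, and let $I_t$ be the last index of that block. Put $I_0=0$.

Start from $X_0=\mathbb R^n$ and $T_0=\mathrm{Id}$. For $i=1,\dots,I$, choose a unit vector $v_i\in X_{i-1}$ and set
$$\begin{aligned}
\ell_i(x)&=\langle v_i,T_{i-1}x\rangle, & X_i&=X_{i-1}\cap v_i^\perp &&\text{if $i$ is opening},\\
\ell_i(x)&=\ell_{i-1}(x), & X_i&=X_{i-1} &&\text{if $i$ is refining}.
\end{aligned}$$
In both cases put
$$T_ix=\Lambda\big(T_{i-1}x-\ell_i(x)v_i\big)\in X_i.\tag{3.2}$$
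The vectors $v_i$ are the only hidden data. By (3.1), $\dim X_i\ge n_H+2$. The seminorms $|x|_0=\|x\|$ and $|x|_i=\|T_ix\|+|\ell_i(x)|$ satisfy
$$|x|_i\le2\Lambda|x|_{i-1}.\tag{3.3}$$

Define $u_0\equiv1$ and $u_t=\ell_{p_t}$ for $1\le t\le k+1$. The vertices of the simplex are
$$z_t=\sum_{i\le I_t}\Lambda^{1-i}v_i,\qquad 0\le t\le k+1.$$
A vector with an opening index is orthogonal to all later vectors. Induction therefore gives $\ell_i(z_t)=1$ and $T_iz_t=\sum_{i<j\le I_t}\Lambda^{i+1-j}v_j$ for $1\le i\le I_t$. Both quantities vanish for $i>I_t$. In particular $\|T_iz_t\|\le2$ for all $i\ge0$. Moreover, $u_j(z_t)=1$ for $j\le t$ and $u_j(z_t)=0$ for $j>t$.

#### 3.2.2. The wall

Set
$$C_0=2(k+2)(2\Lambda)^I,\qquad B=6C_0+4,\qquad M=\frac{3(B+2)}{\delta},\qquad M_i=M(24\Lambda)^{I-i}.$$
Let $\omega_0(x)=\|x\|-2$, and for $i\ge1$ let
$$\omega_i(x)=\|T_ix\|-2\ell_i(x),\qquad K_i=\{x:\|T_ix\|<4\ell_i(x)\}.$$
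By (3.3), each convex function $M_i\omega_i$ is $2M_0$-Lipschitz. Define
$$V_i=\max\{0,\ M_0\omega_0-2,\ \dots,\ M_i\omega_i-2\},\qquad W_i=V_i*\chi,\qquad W=W_I,$$
where $\chi$ is a fixed smooth even probability density supported in the ball of radius $1/(8M_0)$.

Each $W_i$ is smooth, convex and $2M_0$-Lipschitz, and it depends only on $v_1,\dots,v_i$. Jensen's inequality gives $V_i\le W_i$, and $W_i\le W_j$ holds for $i\le j$. Since $\omega_j\ge-2\ell_j$, we obtain for all $i\ge0$ and $j\ge1$
$$\|x\|\le2+\frac{W_i(x)+2}{M},\qquad\qquad W(x)\le B\ \Longrightarrow\ \ell_j(x)\ge-\delta.\tag{3.4}$$

**Lemma 3.2** (Properties of the wall).

(a) *$W=0$ near each $z_t$.*

(b) *If $i$ is opening and $T_{i-1}x=0$, then $\ell_j(x)=0$ for all $j\ge i$, and $W(x)=W_{i-1}(x)$.*

(c) *If $x\notin K_i$, then $W=W_i$ near $x$. If moreover $W(x)\le B$, then $|\ell_j(x)|\le\delta$ for all $j\ge i$.*

*Proof.* Suppose that
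$$M_j\omega_j(x)-2\le V_i(x)-1\qquad\text{for all }j>i.\tag{3.5}$$
By the Lipschitz bound, $V_I=V_i$ within distance $1/(4M_0)$ of $x$. Hence $W=W_i$ near $x$.

(a) We have $\omega_j(z_t)\le0$ for all $j$. The same reasoning shows that $V_I=0$ within distance $1/(4M_0)$ of $z_t$.

(b) By induction, $\ell_j(x)$ and $T_jx$ vanish for $j\ge i$. So (3.5) holds with $i-1$ in place of $i$.

(c) If $\ell_i(x)<0$, then $|x|_i\le\omega_i(x)$. Otherwise $0\le4\ell_i(x)\le\|T_ix\|$, so that $|x|_i\le\frac54\|T_ix\|$ and $\omega_i(x)\ge\frac12\|T_ix\|$. In both cases $|x|_i\le3\omega_i(x)$. For $j>i$, (3.3) gives
$$M_j\omega_j(x)\le2M_j|x|_j\le6\cdot12^{\,i-j}M_i\omega_i(x)\le\tfrac12M_i\omega_i(x).$$
Hence $M_j\omega_j(x)-2\le\frac12V_i(x)-1$, which implies (3.5). Finally, for $j\ge i$,
$$|\ell_j(x)|\le3(2\Lambda)^{j-i}\omega_i(x)\le\frac{3M_i\omega_i(x)}{M}\le\frac{3(W(x)+2)}{M},$$
and the right side is at most $\delta$ if $W(x)\le B$. ∎

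#### 3.2.3. Objective and reference function

Let $h$ be the convolution of $s_+$ with a smooth even probability density supported in $[-\delta,\delta]$. Then $h$ is convex, $0\le h'\le1$, $s_+\le h(s)\le s_++\delta$, and $h(s)=s_+$ for $|s|\ge\delta$.

The smoothed maximum $\sigma(a,c)=c+h(a-c)$ is convex. Its partial derivatives are nonnegative and sum to one. It lies between $\max\{a,c\}$ and $\max\{a,c\}+\delta$, and it equals $\max\{a,c\}$ when $|a-c|\ge\delta$.

For $0\le t\le k$ let
$$\alpha_t=h(u_t-u_{t+1}-b),\qquad\beta_t=h(u_{t+1}+bu_t-4\delta).$$
The core consists of the two functions
$$\hat F=\sum_{t=0}^kq^t\alpha_t,\qquad\hat G=1+\sum_{t=0}^kq^t\beta_t.$$
The choice of $\delta$ has two immediate consequences.

- **(H1)** If $|u_t(x)|\le\delta$ and $|u_{t+1}(x)|\le\delta$, then $\alpha_t=\beta_t=0$ near $x$.
- **(H2)** If $u_t\ge b-\delta$ and $u_{t+1}\ge-\delta$, then the argument of $h$ in $\beta_t$ is at least $4\delta$. It thus lies in the region where $h(s)=s$.

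The functions $\hat F$ and $\hat G$ are $C_0$-Lipschitz and at most $C_0(1+\|x\|)$. This remains true if terms are omitted, or if some $u_t$ with $t\ge1$ are replaced by zero. By (3.4) and $M\ge2C_0$, every such function $H$ satisfies
$$H(x)\le\tfrac12\big(B+W_i(x)\big)-1\qquad\text{for all }i\ge0.\tag{3.6}$$

With $A=2+60M_0/q$, define
$$F=\sigma(AW,\hat F)+\tfrac b2\|\cdot\|^2,\qquad G=\sigma(W,\hat G).\tag{3.7}$$
Our instances are
$$f=F+\nu G,\qquad\varphi=F+G,\tag{3.8}$$
where $\nu\in[0,1)$ is fixed. The functions $F$ and $G$ are smooth, convex and nonnegative, and $F$ is strongly convex. Since $\varphi-f=(1-\nu)G$ and $f-\nu\varphi=(1-\nu)F$, Assumption A holds with $L=1$, and $f-\nu\varphi$ is convex.

Lemma 3.2(a) gives the values at the vertices:
$$F(z_t)=q^t+O(b)\quad(t\le k),\qquad F(z_{k+1})=O(b),\qquad G(z_{k+1})=1+\sum_{j=0}^kq^j+O(b).\tag{3.9}$$
Near $z_0=0$, (H1) and (H2) give $\hat F=1-u_1-b$ and $\hat G=1+u_1+b-4\delta$. Therefore
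$$F(0)=1-b,\qquad\varphi(0)=2-4\delta,\qquad\nabla\varphi(0)=0.\tag{3.10}$$

### 3.3. Information revealed by the two operations

For $p_t\le i\le I_t$, define $F_i$ and $G_i$ as in (3.7), but with $W_i$ in place of $W$ and with the terms $\alpha_s,\beta_s$ for $s\ge t$ omitted. These truncations depend only on $v_1,\dots,v_i$, and $F_i+G_i$ is strongly convex.

**Lemma 3.3** (Locality). *Let $j\le i$ be indices of block $t$ with $i\ge p_t$. If $x\notin K_j$, then $F=F_i$ and $G=G_i$ near $x$.*

*Proof.* By Lemma 3.2(c) and $W_j\le W_i\le W$, we have $W=W_i$ near $x$. If $W(x)>B$, then by (3.6) all the smoothed maxima involved equal their first argument near $x$. If $W(x)\le B$, then Lemma 3.2(c) gives $|u_s(x)|\le\delta$ for all $s\ge t$, because $u_t=\ell_i$. The omitted terms then vanish near $x$ by (H1). ∎

**Lemma 3.4** (Coarse calls). *Let $i$ be a refining index, and let $E$ be an affine subspace of dimension at most $n_H$. There is a unit vector $e\in X_{i-1}$, determined by $E$ and $v_1,\dots,v_{i-1}$, such that $|\langle e,v_i\rangle|\ge4/\Lambda$ implies $E\cap K_i=\emptyset$. In that case the answer to the coarse call at $E$ does not depend on $v_{i+1},\dots,v_I$.*

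*Proof.* The span of $T_{i-1}E$ has dimension at most $n_H+1<\dim X_{i-1}$. Take $e$ orthogonal to it. For $x\in E$, (3.2) gives
$$\|T_ix\|\ge|\langle e,T_ix\rangle|=\Lambda\,|\ell_i(x)|\,|\langle e,v_i\rangle|\ge4|\ell_i(x)|.$$
Now apply Lemma 3.3 with $j=i$. ∎

A fine step solves a global minimization problem, so it may land behind the wall. The next lemma limits how far it gets, for every $y$.

**Lemma 3.5** (Fine steps). *Let $1\le t\le k$, let $i$ be an opening index of block $t+1$, and put $p=p_{t+1}$. For each $y\in\mathbb R^n$ there is a unit vector $e\in X_{i-1}$, determined by $y$ and $v_1,\dots,v_{i-1}$, with the following property. If $\langle e,v_i\rangle\ge4/\Lambda$, then the answer to the fine step at $y$ does not depend on $v_{p+1},\dots,v_I$.*

*Proof.* Let the superscript $\flat$ indicate that $W$ is replaced by $W_{i-1}$ and that $u_{t+1},\dots,u_{k+1}$ are replaced by zero. Then $\varphi^\flat$ is smooth, strongly convex, and determined by $v_1,\dots,v_{i-1}$. We claim that
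$$\varphi=\varphi^\flat\ \text{ on }\ker T_{i-1},\qquad\qquad\varphi\ge\varphi^\flat\ \text{ on }\{u_{t+1}\ge0\}.\tag{3.11}$$
The equality follows from Lemma 3.2(b).

For the inequality, fix a point with $u_{t+1}\ge0$ and compare the cores. The terms with index below $t$ are unchanged. Those with index above $t$ are nonnegative, and their $\flat$-versions vanish. For index $t$ we have $\beta_t\ge\beta_t^\flat$. If $u_t\le b-\delta$, then $\alpha_t^\flat=0\le\alpha_t$. Otherwise (H2) gives $\beta_t-\beta_t^\flat=u_{t+1}\ge\alpha_t^\flat-\alpha_t$. Thus
$$\gamma:=\hat G-\hat G^\flat\ge0,\qquad\hat F\ge\hat F^\flat-\gamma.$$
Let $w$ be the value of $W_{i-1}$ at this point. Since $\sigma$ is monotone, it suffices to show that
$$\sigma(Aw,\hat F^\flat-\gamma)+\sigma(w,\hat G^\flat+\gamma)\ge\sigma(Aw,\hat F^\flat)+\sigma(w,\hat G^\flat).$$
If $w\le\frac12$, the second term increases by exactly $\gamma$, because $\hat G^\flat\ge1$, while the first decreases by at most $\gamma$. If $w>\frac12$, then (3.6) and $A\ge B+1$ give $\hat F^\flat\le Aw-1$. The first term then equals $Aw$ on both sides, and the second does not decrease. This proves (3.11).

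Let $\bar x$ minimize $\varphi^\flat-\langle y,\cdot\rangle$ on $\ker T_{i-1}$. Its optimality condition reads
$$\nabla\varphi^\flat(\bar x)-y=\lambda\,T_{i-1}^\top e$$
for some $\lambda\ge0$ and some unit vector $e\in X_{i-1}$. This defines $e$.

Let $\langle e,v_i\rangle\ge4/\Lambda$, and suppose that $x^+=\nabla\varphi^*(y)$ lies in $K_i\cap K_p$. Membership in $K_p$ gives $u_{t+1}(x^+)>0$. Membership in $K_i$ and (3.2) give
$$\langle e,T_{i-1}x^+\rangle\ge\frac{4\ell_i(x^+)-\|T_ix^+\|}{\Lambda}>0.$$
In particular $x^+\ne\bar x$. By (3.11) and the convexity of $\varphi^\flat$,
$$\varphi(x^+)-\langle y,x^+\rangle\ \ge\ \varphi^\flat(\bar x)-\langle y,\bar x\rangle+\lambda\langle e,T_{i-1}x^+\rangle\ \ge\ \varphi(\bar x)-\langle y,\bar x\rangle.$$
This is impossible, since $x^+$ is the unique minimizer of $\varphi-\langle y,\cdot\rangle$.

Hence $x^+\notin K_i$ or $x^+\notin K_p$. By Lemma 3.3, $F=F_p$ and $G=G_p$ near $x^+$. So $x^+$ is also the unique minimizer of $F_p+G_p-\langle y,\cdot\rangle$, and the whole answer is determined by $F_p$ and $G_p$. ∎

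**Proposition 3.6** (The last coordinate stays hidden). *Run a $(k,N)$-method on (3.8), and consider the event*
$$W(\hat x)>B\qquad\text{or}\qquad|u_{k+1}(\hat x)|\le\delta.\tag{3.12}$$

(a) *If the method is deterministic, $m=1$ and $\Lambda=4$, then (3.12) holds for some choice of $v_1,\dots,v_I$.*

(b) *Let the method be randomized, let $\varepsilon\in(0,1)$ and $m=\lceil3\ln(2k/\varepsilon)\rceil$, and let $\Lambda$ be large enough in terms of $n$, $N$ and $\varepsilon$. Then, for some fixed $v_1,\dots,v_I$, (3.12) holds with probability at least $1-\varepsilon$.*

*Proof.* Add dummy steps so that exactly $k$ fine steps are made, and append a final coarse call at $\{\hat x\}$. To the $s$-th coarse call, if exactly $t-1$ fine steps precede it, assign the $s$-th refining index of block $t$. To the $t$-th fine step assign all opening indices of block $t+1$. The assigned indices increase along the run.

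Choose the vectors in the order of their indices. Call a coarse call *resisted* if its index satisfies the condition of Lemma 3.4. Call a fine step *resisted* if at least one of its indices satisfies the condition of Lemma 3.5. While all operations are resisted, their answers do not depend on vectors beyond the last assigned index. The next query is therefore determined before its vectors are chosen. If all operations are resisted, then $\hat x\notin K_i$ for a refining index $i$ of block $k+1$, and Lemma 3.2(c) gives (3.12).

For (a), take $v_i=e$ at each assigned index and choose the other vectors arbitrarily.

For (b), draw each $v_i$ uniformly from the unit sphere of $X_{i-1}$, independently of the seed. Take $\Lambda$ so large that, in every dimension up to $n$, a fixed unit vector $e$ and a uniform unit vector $v$ satisfy
$$\Pr\big(|\langle e,v\rangle|<4/\Lambda\big)\le\frac{\varepsilon}{3(N+1)}.$$
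By symmetry, $\Pr(\langle e,v\rangle\ge4/\Lambda)\ge\frac13$. Conditioning successively on the seed and the earlier vectors, the probability that some operation is not resisted is at most $\varepsilon/3+k(2/3)^m<\varepsilon$. Fubini's theorem yields a fixed choice of vectors. ∎

### 3.4. The PL condition

**Lemma 3.7.** *Let $\nu=0$ and $0<\eta<1-q$. If $b$ is small enough in terms of $k$, $q$ and $\eta$, then (3.8) satisfies Assumption B with this $\eta$ and with $\theta(1)=1$, for every choice of the vectors $v_i$.*

*Proof.* We have $b\,\mathrm{Id}\preceq\nabla^2\varphi\preceq C\,\mathrm{Id}$ for a constant $C$ independent of the $v_i$. Hence
$$D_\varphi(x,x_\tau^+)=D_{\varphi^*}\big(\nabla\varphi(x)-\tau\nabla f(x),\nabla\varphi(x)\big)$$
lies between $\tau^2\|\nabla f(x)\|^2/(2C)$ and $\tau^2\|\nabla f(x)\|^2/(2b)$. We may take $\theta(1)=1$, and $\theta(\tau)=b\tau^2/C$ for $\tau\ne1$.

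Here $f=F$ and $\varphi-f=G$. Minimizing (2.1) over $u$ gives
$$D_\varphi(x,x_1^+)=\max_z\{F(x)-F(z)-D_G(z,x)\}.$$
It thus suffices to find, for each $x$, a point $z$ with
$$F(z)+D_G(z,x)-f^{\min}\le(1-\eta)\big(F(x)-f^{\min}\big).\tag{3.13}$$
By (3.9), $0\le f^{\min}\le O(b)$. For small $b$ we get $f^{\min}\le1$, and hence $W(x^{\min})\le1/A\le\frac12$.

*Case 1: $W(x)>\frac12$.* Take $z=x^{\min}$. By (3.4), $\|x-z\|\le7+W(x)\le15W(x)$. Since $G$ is $2M_0$-Lipschitz,
$$D_G(z,x)\le60M_0W(x)=q(A-2)W(x)\le q\big(F(x)-f^{\min}\big).$$

In the remaining cases $W(x)\le\frac12$. Then $G=\hat G$ near $x$, and $u_j(x)\ge-\delta$ for all $j$ by (3.4). Let $t\le k$ be maximal with $u_0(x),\dots,u_t(x)\ge b$. By (H2), the terms $\beta_0,\dots,\beta_t$ are on their linear branch at $x$.

*Case 2: $W(x)\le\frac12$ and $t<k$.* Since $u_{t+1}(x)<b$,
$$F(x)\ge q^t\sum_{j\le t}\alpha_j(x)\ge q^t\big(1-u_{t+1}(x)-(t+1)b\big)\ge q^t-O(b).$$
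Take $z=z_{t+1}$. The terms $\beta_0,\dots,\beta_t$ are on their linear branch at $z$ as well, so they contribute nothing to $D_G(z,x)$. For each later term, the argument $s'$ of $h$ at $z$ satisfies $|s'|\le b$. Since $sh'(s)\le h(s)$, we have $D_h(s',s)\le h(s')+|s'|\le3b$ for every $s$. By (3.9), the left side of (3.13) is at most $q^{t+1}+O(b)$. The right side is at least $(1-\eta)q^t-O(b)$. So (3.13) holds for small $b$. Note that $F(x)>f^{\min}$ in this case.

*Case 3: $W(x)\le\frac12$ and $t=k$.* The point $x^{\min}$ belongs to neither of the previous cases, so it belongs to this one. All $\beta_j$ are therefore on their linear branch at both $x$ and $x^{\min}$. Hence $D_G(x^{\min},x)=0$, and (3.13) holds with $z=x^{\min}$. ∎

### 3.5. Optimality of the single-level rates

We can now match both parts of Lemma 2.1.

**Theorem 3.8.** *Let $k,N\ge1$, $\varepsilon\in(0,1)$ and $n-n_H\ge k+3$. The following hold for every deterministic $(k,N)$-method.*

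(a) *Let $0\le\mu<L$ and $\Delta>0$. There is a $C^\infty$ pair $(f,\varphi)$ satisfying Assumption A, with $f-\mu\varphi$ convex and $D_\varphi(x^{\min},x^0)\le\Delta$, on which*
$$f(\hat x)-f^{\min}\ \ge\ (1-\varepsilon)\,\frac{L\Delta}{S_k}.$$

(b) *Let $\eta\in(0,1)$. There is a $C^\infty$ pair satisfying Assumptions A and B with $L=1$, $\theta(1)=1$ and this $\eta$, on which*
$$f(\hat x)-f^{\min}\ \ge\ (1-\varepsilon)(1-\eta)^k\big(f(x^0)-f^{\min}\big)\ >\ 0.$$

*If $n-n_H\ge(k+1)\lceil3\ln(2k/\varepsilon)\rceil+2$, then for every randomized $(k,N)$-method there are such pairs on which these bounds hold with probability at least $1-\varepsilon$.*

*Proof.* Choose $m$ and $\Lambda$ as in Proposition 3.6. The hypotheses on $n-n_H$ are then exactly (3.1). It remains to choose $q$, $\nu$ and $b$, independently of the $v_i$, so that (3.12) implies the stated bounds.

(a) First let $L=1$ and $\mu>0$. Take $\nu=\mu$ and $q=1-\mu$. If $W(\hat x)>B$, then $f(\hat x)\ge AB\ge1+\mu$. Otherwise $|u_{k+1}(\hat x)|\le\delta$, and $u_t(\hat x)\ge-\delta$ for all $t$ by (3.4). Using $h(s)\ge s$, we obtain at $\hat x$
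$$f\ \ge\ \hat F+\mu\hat G\ \ge\ \mu+\sum_{t=0}^kq^t(u_t-qu_{t+1})-O(b)\ =\ \mu+1-q^{k+1}u_{k+1}-O(b).$$
In both cases $f(\hat x)\ge1+\mu-O(b)$. By (3.9),
$$f^{\min}\le f(z_{k+1})=1+\mu-q^{k+1}+O(b).$$
Hence $f(\hat x)-f^{\min}\ge q^{k+1}-O(b)$. Since $F\ge0$, we have $\mu\varphi\le f$. Together with (3.10), this gives
$$D_\varphi(x^{\min},0)\le\frac{f^{\min}}{\mu}-2+4\delta\le\sum_{j=1}^kq^j+O(b)=q^{k+1}S_k+O(b).$$

Let $\Delta_b$ denote this upper bound, which does not depend on the $v_i$. For small $b$ the error is at least $(1-\varepsilon)\Delta_b/S_k$.

For general $L$ and $\Delta$, use the construction for $\mu/L$, and multiply $\varphi$ by $\Delta/\Delta_b$ and $f$ by $L\Delta/\Delta_b$. These factors are fixed in advance. A method for the scaled pair is thus also a method for (3.8), and Proposition 3.6 applies. For $\mu=0$, use an instance with a small positive $\mu$, noting that $S_k\to k$ as $\mu\to0$.

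(b) Take $\nu=0$, and choose $q<1-\eta$ with $q^k>(1-\varepsilon)(1-\eta)^k$. For small $b$, Lemma 3.7 gives Assumption B. By (3.12), either $f(\hat x)\ge AB$ or
$$f(\hat x)\ge q^k\sum_{t=0}^k\alpha_t(\hat x)\ge q^k\big(1-\delta-(k+1)b\big).$$
Since $0\le f^{\min}\le O(b)$ and $f(0)=1-b$, the claim follows for small $b$. ∎

**Remark 3.9.**

(a) (**The coarse term in (1.3)**) On the instance of Theorem 3.8(b), the sum subtracted in (1.3) is at most $\varepsilon$ times the leading term. This holds for any rule for choosing $P$ within the model.

(b) (**The role of the geometry**) For $\varphi=\frac12\|\cdot\|^2$, one exact solve on a uniformly random subspace of codimension $d$ has expected error at most $L\Delta d/n$. To see this, project $x^{\min}$ onto the subspace. This error tends to zero as $n\to\infty$ with $d$ fixed, whereas the bounds of Theorem 3.8 do not depend on $n$.

(c) (**The coarse budget**) The instance depends on $N$, and the slopes of its wall grow exponentially in $kN$. Some dependence on $N$ is unavoidable, since gradient evaluations alone eventually solve any fixed instance (3.8) to any accuracy.

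## 4. Coarse spaces of small codimension

We now show that the codimension in Theorem 3.8(a) must grow polynomially with $k$. The method finds $d$ linear forms that locate $x^{\min}$ within a known box, and then solves coarse problems on a grid of their level sets. It is meant as a complexity bound and is not practical. The symbols introduced here are independent of those in Section 3.2.

We use the center-of-gravity method. By Grünbaum's theorem [8], a halfspace whose boundary contains the centroid of a convex body retains at most the fraction $1-\exp(-1)$ of its volume. We also use the exchange argument for barycentric spanners [2], and primal recovery from cutting planes in the spirit of [12].

### 4.1. Frames

Let Assumption A hold with a known bound $D_\varphi(x^{\min},x^0)\le\Delta$. Scale so that $L=\Delta=1$, fix $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/23$. By (2.2), one BPGD step gives a point $x^1$ with $f(x^1)-f^{\min}+D_\varphi(x^{\min},x^1)\le1$. Move the origin to $x^1$ and define
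$$\psi(x)=D_\varphi(x,0)+\tfrac12\langle\nabla f(0),x\rangle+\tfrac12,\qquad Q=\{\psi\le2\}.$$
Relative smoothness gives $2\psi\ge f-f(0)+1\ge f-f^{\min}\ge0$. Also $\psi(0)=\frac12$ and $\psi(x^{\min})\le\frac32$. Hence $0,x^{\min}\in Q$, and $f\le f^{\min}+4$ on $Q$. Since $\psi-\varphi$ is a known affine function, one fine step evaluates $\psi^*$ and $\nabla\psi^*$.

**Lemma 4.1** (Probing a linear form). *For $a\in\mathbb R^n$, one fine step either certifies $\psi^*(a)\le2$ or finds $w\in Q$ with $\langle a,w\rangle>\frac32$. In the first case $\langle a,x\rangle\le2+\psi(x)$ for all $x$.*

*Proof.* The last claim is the Fenchel–Young inequality. If $\psi^*(a)>2$, then $z=\nabla\psi^*(a)$ satisfies $\langle a,z\rangle>2+\psi(z)$. Take $w=\frac32z/(2+\psi(z))$. Convexity gives $\psi(w)\le\frac32+\frac12$. ∎

A *frame of rank $j\le d$* consists of points $w_1,\dots,w_j\in Q$ and vectors $a_1,\dots,a_j$ such that $(\langle a_i,w_l\rangle)_{i,l}$ is the identity matrix and $\psi^*(\pm a_i)\le2$ for all $i$. Let $U$ be the matrix with rows $a_i^\top$. Then $UQ\subseteq[-4,4]^j$. The set
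$$Z=(1-\delta)x^{\min}+\delta\operatorname{conv}\{0,w_1,\dots,w_j\}$$
lies in $Q$, and $f\le f^{\min}+4\delta$ on $Z$. Its image $UZ$ contains an axis-parallel cube of side $\delta/d$. Let $\Gamma$ be the concentric cube of half that side, and put $R=12d/\delta$.

**Lemma 4.2** (Cut or extend). *Given a frame of rank $j<d$ and a point $s\in[-4,4]^j$, one of the following can be found with $O(d\log(d/\delta))$ fine steps.*

(i) *A point $x_s$ and a vector $\gamma\in\mathbb R^j$ such that $f(x_s)\le f^{\min}+\varepsilon$, or else $\langle\gamma,s'-s\rangle<0$ for all $s'\in\Gamma$.*

(ii) *A vector $a$ orthogonal to $w_1,\dots,w_j$ with $|\langle a,\cdot\rangle|\le45d^2R$ on $Q$, and a point $w_{j+1}\in Q$ with $|\langle a,w_{j+1}\rangle|\ge\delta$.*

*Proof.* Consider the concave function
$$\Phi(\lambda)=\min_x\{\psi(x)+\langle\lambda,s-Ux\rangle\}=\langle\lambda,s\rangle-\psi^*(U^\top\lambda).$$
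One fine step gives the minimizer $z(\lambda)$ and the supergradient $s-Uz(\lambda)$. For all $x$,
$$0\le D_f(x,z(\lambda))\le D_\varphi(x,z(\lambda))=\psi(x)+\langle\lambda,s-Ux\rangle-\Phi(\lambda).\tag{4.1}$$
Moreover $\Phi(0)\ge0$. On the unit $\ell_1$-ball $B_1$ we have $\psi^*(U^\top\lambda)\le2$ by convexity, and so $\Phi\ge-6$.

*Step 1: approximate maximization of $\Phi$.* Put $\delta'=\delta/(10d)$. Run the center-of-gravity method for $\Phi$ on $[-2R,2R]^j$ until a supergradient vanishes or the remaining volume is below that of $\delta'B_1$. This takes $O(d\log(d/\delta))$ steps, and a single step if $j=0$. Let $\lambda_l$ be the points queried and $\hat\lambda$ the best of them.

The model
$$\tilde\Phi(\lambda)=\min_l\{\psi(z(\lambda_l))+\langle\lambda,s-Uz(\lambda_l)\rangle\}$$
is concave and majorizes $\Phi$. It is at most $\Phi(\hat\lambda)$ at every discarded point. Let $\tilde\lambda$ maximize it on the box. If the volume criterion was met, some point of $(1-\delta')\tilde\lambda+\delta'B_1$ was discarded, and therefore
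$$\Phi(\hat\lambda)\ge(1-\delta')\tilde\Phi(\tilde\lambda)-6\delta'\ge-1.\tag{4.2}$$
If a supergradient vanished, then $\Phi(\hat\lambda)=\tilde\Phi(\tilde\lambda)\ge0$, and (4.2) holds as well.

*Step 2: cuts from $\hat\lambda$.* By (4.1) and (4.2), $\langle\hat\lambda,Ux-s\rangle\le2-\Phi(\hat\lambda)\le3$ on $Q$. If $\Phi(\hat\lambda)>2$, then (i) holds with $\gamma=\hat\lambda$ and $x_s=0$. The same is true if $\|\hat\lambda\|_\infty>R$, because
$$\langle\hat\lambda,s'-s\rangle\le3-\frac{\delta}{4d}\|\hat\lambda\|_1\qquad\text{for }s'\in\Gamma.$$
From now on assume $\Phi(\hat\lambda)\le2$ and $\|\hat\lambda\|_\infty\le R$.

*Step 3: a primal point.* Now (4.2) gives $\tilde\Phi(\tilde\lambda)\le4$, and hence $\tilde\Phi(\tilde\lambda)\le\Phi(\hat\lambda)+\delta/d$. Linear programming duality and the convexity of $\psi$ yield a convex combination $x_s$ of the $z(\lambda_l)$ with
$$\psi(x_s)+2R\|s-Ux_s\|_1\le\Phi(\hat\lambda)+\delta/d.$$
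Put $\hat z=z(\hat\lambda)$. By (4.1),
$$\psi(x_s)\le3,\qquad D_f(x_s,\hat z)+R\|s-Ux_s\|_1\le\delta/d.\tag{4.3}$$

*Step 4: cuts from the gradient.* Let $g=\nabla f(\hat z)$. For all $x,x'$,
$$\langle g,x-x'\rangle=f(x)-f(x')-D_f(x,\hat z)+D_f(x',\hat z).\tag{4.4}$$
By (4.1), $0\le D_f(\cdot,\hat z)\le3+8dR$ on $Q$. Taking $x'=0$ in (4.4) gives $|\langle g,\cdot\rangle|\le7+8dR\le9dR$ on $Q$.

Put $\gamma_l=\langle g,w_l\rangle$ and $a=g-U^\top\gamma$. Then $a$ is orthogonal to all $w_l$, and $|\langle a,\cdot\rangle|\le(1+4d)\,9dR\le45d^2R$ on $Q$. Apply Lemma 4.1 to $a/\delta$ and to $-a/\delta$. If a point is returned, we have (ii).

Otherwise $|\langle a,x\rangle|\le\delta(2+\psi(x))$ for all $x$. For $x\in Z$, (4.3) and (4.4) then give
$$\begin{aligned}
\langle\gamma,Ux-s\rangle&=\langle g,x-x_s\rangle-\langle a,x-x_s\rangle+\langle\gamma,Ux_s-s\rangle\\
&\le\big(f^{\min}+4\delta-f(x_s)+\delta\big)+9\delta+9\delta=f^{\min}+\varepsilon-f(x_s).
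\end{aligned}$$
Since $\Gamma\subseteq UZ$, this is (i). ∎

### 4.2. The number of fine steps

**Theorem 4.3.** *Let $d=n-n_H\ge1$, $\varepsilon\in(0,1)$ and $L,\Delta>0$. There is a deterministic $(k,N)$-method with*
$$k=O\big(d^3\log^2(2d/\varepsilon)\big),\qquad N=(2d/\varepsilon)^{O(d)},$$
*that achieves $f(\hat x)-f^{\min}\le\varepsilon L\Delta$ whenever Assumption A holds and $D_\varphi(x^{\min},x^0)\le\Delta$. The implied constants are absolute.*

*Proof.* Start with the empty frame. Given a frame of rank $j<d$, run the center-of-gravity method on $[-4,4]^j$. At each centroid $s$, apply Lemma 4.2. In case (i), evaluate $f(x_s)$ by a coarse call and retain the halfspace $\{s':\langle\gamma,s'-s\rangle\le0\}$.

Suppose that case (ii) does not occur. After $O(d\log(d/\delta))$ rounds, either some $\gamma$ is zero or the remaining volume is smaller than that of $\Gamma$. In both situations the second alternative of (i) has failed at least once. The best $x_s$ is then $\varepsilon$-optimal, and we return it.

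If case (ii) occurs, we extend the frame. Consider the determinant of the values of $a_1,\dots,a_j,a$ at $j+1$ points of $Q$. At $w_1,\dots,w_{j+1}$ its modulus is at least $\delta$, and it never exceeds $(j+1)!\,4^j\cdot45d^2R$. Compute the basis of $\operatorname{span}\{a_1,\dots,a_j,a\}$ dual to the current points. Apply Lemma 4.1 to each basis vector and its negative. If a point is returned, exchange it for the corresponding current point and start again. Each exchange multiplies the modulus of the determinant by more than $\frac32$. After $O(d\log(d/\delta))$ exchanges, each costing at most $2d$ fine steps, we have a frame of rank $j+1$.

Each rank thus costs $O(d^2\log^2(d/\delta))$ fine steps. If rank $d$ is reached, the sets $\{x:Ux=s\}$ are affine subspaces of dimension $n_H$. Make a coarse call for every $s\in\frac\delta d\mathbb Z^d\cap[-4,4]^d$. One of these subspaces meets $Z$. A point within $\delta$ of the infimum of $f$ over their union therefore has error at most $5\delta\le\varepsilon$. ∎

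Let $k(\varepsilon)$ be the least $k$ for which some deterministic $(k,N)$-method, with $N$ finite, guarantees error at most $\varepsilon L\Delta$ on the class of Theorem 4.3. Lemma 2.1(a), Theorem 3.8(a) and Theorem 4.3 give, for every $n$,
$$\min\big\{\lceil1/\varepsilon\rceil,\ d-2\big\}\ \le\ k(\varepsilon)\ \le\ \min\big\{\lceil1/\varepsilon\rceil,\ O(d^3\log^2(2d/\varepsilon))\big\}.\tag{4.5}$$

## 5. Conclusion

For black-box pairs $(f,\varphi)$, no fixed amount of coarse work lets a deterministic method improve on the guarantees of $k$ BPGD steps, provided each coarse space omits at least $k+3$ dimensions. A better worst-case rate for ML-BPGD in this range must therefore use structure beyond relative smoothness, relative strong convexity or the PL condition.

Two questions remain open. The first is the correct power of $d$ in (4.5). The second is whether comparable lower bounds hold for a known reference function, such as the entropy or the log-barrier used in imaging.
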